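# Adaptive estimation on mixed Hölder spaces: optimal pointwise rates and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal on $[0,1]^d$ is observed in Gaussian white noise of level $\varepsilon$ and estimated at a point. Klutchnikoff found the optimal adaptive rate on the anisotropic Hölder scale. We solve this problem for all classes defined by a summable envelope of the mixed dyadic blocks of the signal, with a single estimator. For log-concave envelopes, adaptation multiplies the noise level by the square root of a logarithm. This is optimal on each class, up to constants and an additive $\varepsilon$, among estimators with risk $O(\varepsilon)$ at the zero signal. The result covers anisotropic smoothness, dominating mixed smoothness and their intersections. Over all envelopes of sum at most one, the price of adaptation has exact order $(\ln 1/\varepsilon)^{\max(2,d)/4}$, which exceeds the usual price when $d\ge3$. The excess already occurs for convex combinations of anisotropic Hölder functions with a common effective smoothness. We determine their adaptive rate for every number of terms.

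## 1 Introduction

### 1.1 Model

We observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in[0,1]^d,$$
where $W$ is a Gaussian white noise and $\varepsilon>0$ is known. The signal $f$ is continuous and 1-periodic in each variable. This includes the signals supported in the cube that are studied by Klutchnikoff [15].

### 1.2 Quality of estimation. Minimax approach

Fix a point $t$ and $q\ge1$. The risk of an estimator $\tilde f$ of $f(t)$ on a class $\Sigma$ is
$$R_\varepsilon(\tilde f,\Sigma)=\sup_{f\in\Sigma}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.$$
Upper bounds for $q<1$ follow from those for $q=1$. On the anisotropic Hölder class $H(\beta,L)$, the minimax rate is
$$N_\varepsilon(\beta,L)=L^{\frac1{2\bar\beta+1}}\varepsilon^{\frac{2\bar\beta}{2\bar\beta+1}},\qquad 1/\bar\beta=\sum_i1/\beta_i .$$

### 1.3 Adaptive point of view

No estimator attains the minimax rates of different Hölder classes simultaneously (Lepski [17], Brown and Low [3]). For $\beta\in\prod_i(0,b_i]$ and $L\in[l_*,l^*]$, Theorem 1 of [15] gives an estimator whose risk is bounded by a multiple of
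$$\varphi_\varepsilon(\beta,L)=L^{\frac1{2\bar\beta+1}}(\varepsilon\rho)^{\frac{2\bar\beta}{2\bar\beta+1}},\qquad \rho^2=1+2\ln\frac{N_\varepsilon(\beta,L)}{N_\varepsilon(b,l_*)}.\tag{1}$$
(We set to one the kernel norm that appears there.) Theorem 2 of [15] shows that these normalizations are optimal.

Other work gives sharp constants [14, 18], selection among rotated kernels [10], and adaptation to an independence structure [20]. In these results the unknown smoothness is a finite-dimensional parameter. Cai and Low [4] treat collections of convex classes through between-class moduli, and Laurent, Ludeña and Prieur [16] select among projection estimators. Mixed smoothness has been exploited by hyperbolic wavelet thresholding under integrated losses [1, 19]. To our knowledge, the optimal adaptive rate at a point has not been found for general mixed smoothness.

### 1.4 Our results

We replace $(\beta,L)$ by an infinite-dimensional parameter: a summable sequence $a$ that bounds the mixed dyadic blocks of $f$. The minimax risk on the resulting class is of order $N(a,\varepsilon)$, defined in Section 3. We construct one estimator with the following properties.

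1. If $a$ is log-concave, its risk is at most $C[N(a,\varepsilon\rho_\varepsilon(a))+\varepsilon]$, where $\rho_\varepsilon^2(a)=\ln(e+N(a,\varepsilon)/\varepsilon)$ and $C$ depends only on $d$ and $q$. No estimator with risk $O(\varepsilon)$ at $f=0$ improves the order of the first term on any class.
2. For a finite set of mixed Hölder conditions with effective smoothness $\gamma>0$, this rate is explicit and is optimal under the criterion of [15].
3. For arbitrary $a$, the bound holds with $\rho_\varepsilon(a)^{\max(1,d/2)}$ in place of $\rho_\varepsilon(a)$. This power cannot be lowered uniformly in $a$.
4. On convex combinations of $s$ anisotropic Hölder functions with $\bar\beta=\gamma$ and bounded exponents, it attains the optimal adaptive rate, uniformly in $s$, for small $\varepsilon$.

With one tuning index chosen from $(b,l_*)$, the procedure also attains (1) itself, for all $L\ge l_*$. The other upper bounds then hold up to an additive multiple of $N_\varepsilon(b,l_*)$. Our constant for (1) depends on a lower bound for the $\beta_i$. We do not recover the uniformity as $\min_i\beta_i\to0$ that is stated in [15].

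## 2 Basic definitions

### 2.1 Definition of the optimality

A family $\Psi=(\psi_\varepsilon(\varkappa))$ is *admissible* if some estimator has risk $O(\psi_\varepsilon(\varkappa))$ on $\Sigma(\varkappa)$ for each $\varkappa$. Following [15], we compare it with $\Phi=(\varphi_\varepsilon(\varkappa))$ through the sets
$$\mathcal I_0=\Big\{\varkappa:\frac{\psi_\varepsilon(\varkappa)}{\varphi_\varepsilon(\varkappa)}\to0\Big\},\qquad
\mathcal I_\infty=\Big\{\varkappa:\frac{\psi_\varepsilon(\varkappa_0)}{\varphi_\varepsilon(\varkappa_0)}\,\frac{\psi_\varepsilon(\varkappa)}{\varphi_\varepsilon(\varkappa)}\to\infty\ \ \forall\varkappa_0\in\mathcal I_0\Big\}.$$
In [15], $\Phi$ is optimal because $\mathcal I_0$ lies in one level set of the effective smoothness, while $\mathcal I_\infty$ contains all smoother classes. We prove the same property, and also a non-asymptotic lower bound on each class.

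### 2.2 Mixed Hölder spaces

Fix an even smooth function $\chi:\mathbf R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac34,\frac34)$. For $\nu\in\mathbf Z$, put
$$w_0(\nu)=\chi(\nu),\qquad w_l(\nu)=\chi(2^{-l}\nu)-\chi(2^{1-l}\nu)\quad(l\ge1).$$
For $j\in\mathbf N^d$, where $0\in\mathbf N$, write $|j|=\sum_ij_i$ and
$$K_j(x)=\prod_{i=1}^d\sum_{\nu\in\mathbf Z}w_{j_i}(\nu)e^{2\pi\mathrm i\nu x_i},\qquad\Delta_jf=K_j*f,\qquad\theta_j=\Delta_jf(t).$$
The sums of the $K_j$ over $j\in\{0,\dots,n\}^d$ form an approximate identity. Hence $f(t)=\sum_j\theta_j$ whenever $\sum_j|\theta_j|<\infty$.

**Definition 1.** An *envelope* is a summable nonnegative sequence $a=(a_j)_{j\in\mathbf N^d}$. Its class is
$$\Sigma(a)=\{f:\|\Delta_jf\|_\infty\le a_j\text{ for all }j\}.$$
The envelope is *log-concave* if $a_j=2^{-G(j)}$ for some convex $G:\mathbf R^d\to(-\infty,+\infty]$.

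The envelope $L2^{-\langle\alpha,j\rangle}$, with all $\alpha_i>0$, defines a ball of the Hölder–Nikolskii space of dominating mixed smoothness $\alpha$ [9]. An infimum of log-concave envelopes is log-concave, so any family of such conditions, with arbitrary radii, is covered. So are the infinitely smooth classes with $a_j=L\exp(-\sum_ic_i2^{r_ij_i})$, $c_i,r_i>0$.

**Definition 2.** Put $m_i=\lceil\beta_i\rceil-1$. A periodic function $f$ belongs to $H(\beta,L)$ if, for all $i$, $x$ and $y$,
$$\max_{r\le m_i}\|\partial_i^rf\|_\infty\le L,\qquad|\partial_i^{m_i}f(x+ye_i)-\partial_i^{m_i}f(x)|\le L|y|^{\beta_i-m_i}.$$

The periodic extension of a function from the class of [15] belongs to $H(\beta,2L)$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $q$ and the fixed function $\chi$.

## 3 Our goal

For finite $J\subset\mathbf N^d$, put $V(J)=\sum_{j\in J}2^{|j|}$. Define
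$$N(a,\delta)=\inf_{J\text{ finite}}\Big\{\sum_{j\notin J}a_j+\delta\sqrt{V(J)}\Big\}.$$
This is nondecreasing in $\delta$, and
$$N(a,\lambda\delta)\le\lambda N(a,\delta)\qquad(\lambda\ge1).\tag{2}$$
Our family of normalizations $\Phi$ is
$$\varphi_\varepsilon(a)=N\big(a,\varepsilon\rho_\varepsilon(a)\big),\qquad\rho_\varepsilon(a)=\sqrt{\ln\big(e+N(a,\varepsilon)/\varepsilon\big)}.$$
We make the rates explicit on two scales.

**Finitely many mixed conditions.** For a finite nonempty set $A\subset\mathbf R^d$, let $G_A(x)=\max_{\alpha\in A}\langle\alpha,x\rangle$. Let $\gamma(A)$ be the minimum of $G_A$ on the simplex $\{x\ge0:\sum x_i=1\}$. Let $\kappa(A)$ be the dimension of the polytope $F$ on which this minimum is attained. If $\gamma(A)>0$, then $a^{A,L}_j=L2^{-G_A(j)}$ is a log-concave envelope. For example:

- $A=\{\beta_1e_1,\dots,\beta_de_d\}$ gives $\gamma=\bar\beta$ and $\kappa=0$. By Lemma 4 below, $H(\beta,L)\subset\Sigma(a^{A,C_\beta L})$.
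- $A=\{(\gamma,\dots,\gamma)\}$ gives $\kappa=d-1$.
- $A=\{(\alpha,\alpha,0),(0,0,\beta)\}$ gives $1/\gamma=1/\alpha+1/\beta$ and $\kappa=1$.

**Convex combinations.** Fix $\gamma>0$ and $b^*>d\gamma$. Let $\mathcal F_s$ be the set of convex combinations of at most $s$ functions, each belonging to some $H(\beta,1)$ with $\beta\in(0,b^*]^d$ and $\bar\beta=\gamma$. With $\ell=\ln(1/\varepsilon)$, put
$$\Lambda(s)=\ell\min(s,\ell^{d-1})+s^2\ln\Big(1+\frac{\ell^d}{s^2}\Big),\qquad\phi_\varepsilon(s)=\big(\varepsilon^2\Lambda(s)\big)^{\frac\gamma{2\gamma+1}}.$$
For $\ell\ge1$, we have $\ell\le\Lambda(s)\le2\ell^d$.

## 4 Adaptive procedure

### 4.1 Kernels

Put $\sigma_l=\varepsilon2^{l/2}$ for real $l$, and
$$Y_j=\int K_j(t-u)X_\varepsilon(du)=\theta_j+\zeta_j .$$
The multiplier $w_0$ is supported at $0$. For $l\ge1$, $w_l$ is supported on $2^{l-2}<|\nu|<3\cdot2^{l-2}$, a set of at most $2^l$ integers. Therefore the $\zeta_j$ are centred Gaussian with variance at most $\sigma_{|j|}^2$. They are independent within each of the $2^d$ classes of $j$ modulo $2$, because the corresponding multipliers have disjoint supports.

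### 4.2 Collection of estimators

Let $\operatorname{st}(y,T)=\operatorname{sign}(y)(|y|-T)_+$. A *rule* is a sequence $T\in[0,\infty]^{\mathbf N^d}$. It defines the estimator
$$\hat f_T=\sum_j\operatorname{st}(Y_j,T_j).$$
The *linear rule* on a finite set $J$ has $T_j=0$ on $J$ and $T_j=\infty$ elsewhere.

Fix a reference index $k^\circ\in\mathbf N^d$ and put $\sigma^\circ=\sigma_{|k^\circ|}$. The default choice is $k^\circ=0$, for which $\sigma^\circ=\varepsilon$. The collection $\mathcal T$ consists of three families of rules, each rule having a weight $\omega(T)$. Rules with different labels count as distinct.

*Covering rules.* For $v_0,\dots,v_d\in\mathbf N^d$, let
$$P(v_0,\dots,v_d)=\mathbf N^d\cap\Big\{v_0+\sum_{i=1}^dc_i(v_i-v_0):|c_i|\le1\Big\}.$$
Choose integers $0\le h\le n$ and $M\ge0$, and sets $P_1,\dots,P_M$ of this form with all $v_i\in\{0,\dots,n\}^d$. Take the linear rule on $\{|j|<h\}\cup P_1\cup\dots\cup P_M$, with
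$$\omega=1+n+M\big(1+d(d+1)\ln(n+1)\big).$$

*Centred rules.* For $k\in\mathbf N^d$, take the linear rule on
$$J_k=\{j:2^{|j|}(1+\|j-k\|_\infty)^{d+1}\le2^{|k|}\},$$
with $\omega=1+\|k-k^\circ\|_1$. Summing over $j-k$ shows that $V(J_k)\le C2^{|k|}$.

*Threshold rules.* For $h,\lambda\in\mathbf N$, take
$$T_j=\lambda\sigma_{|j|}+\sigma_{|j|}^2/\sigma_h,\qquad\omega=1+h+\lambda .$$

There are at most $(n+1)^{d(d+1)}$ choices for each $P_r$, so $\sum_{T\in\mathcal T}e^{-\omega(T)}\le C$. By the Borel–Cantelli lemma, each sum $\hat f_T$ has finitely many nonzero terms almost surely.

### 4.3 Procedure

For $T\in\mathcal T$, define
$$v(T)=2^d\sum_j\sigma_{|j|}^2\,e^{-T_j^2/(2\sigma_{|j|}^2)},\qquad u(T)=2^d\sup_{j:T_j>0}\frac{\sigma_{|j|}^2}{T_j},\qquad Q_T(x)=\sqrt{2v(T)x}+2u(T)x,$$
$$\operatorname{pen}(T)=Q_T\Big(\omega(T)+q\ln_+\frac{Q_T(1)}{\sigma^\circ}\Big).$$
Write $T\vee T'$ for the coordinatewise maximum, and set
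$$\hat B(T)=\sup_{T'\in\mathcal T}\big(|\hat f_{T\vee T'}-\hat f_{T'}|-2\operatorname{pen}(T')\big)_+ .$$
Let $\hat T$ be the first rule, in a fixed enumeration of $\mathcal T$, at which $\hat B+2\operatorname{pen}$ is within $\varepsilon$ of its infimum. The estimator is $f^\Phi_\varepsilon=\hat f_{\hat T}$.

### 4.4 Comments

Comparison through an auxiliary estimator comes from [13, 15]. The form of the criterion is that of Goldenshluger and Lepski [10, 11], and weights of this kind are used in [16]. Thresholding for sparse linear functionals is studied in [5, 6, 21]. Our choice of $\lambda$ in Section 6.6 follows [6].

The new ingredients are the covering rules and the comparison of nonlinear rules through $T\vee T'$, with thresholds proportional to the variances. We make no claim about computational cost.

### 4.5 Upper bound

**Theorem 1.** *Let $\varepsilon>0$ and $k^\circ\in\mathbf N^d$.*

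*(i) If $a$ is the maximum of $m$ log-concave envelopes, then*
$$R_\varepsilon(f^\Phi_\varepsilon,\Sigma(a))\le C\big[m\,\varphi_\varepsilon(a)+\sigma^\circ\big].$$

*(ii) For every envelope $a$,*
$$R_\varepsilon(f^\Phi_\varepsilon,\Sigma(a))\le C\Big[N\big(a,\varepsilon\rho_\varepsilon(a)^{\max(1,d/2)}\big)+\sigma^\circ\Big].$$

**Corollary 1.** *Let $k^\circ=0$, $\gamma=\gamma(A)>0$ and $\kappa=\kappa(A)$. For $L/\varepsilon$ large enough,*
$$R_\varepsilon\big(f^\Phi_\varepsilon,\Sigma(a^{A,L})\big)\le C\varphi_\varepsilon(a^{A,L})\asymp L^{\frac1{2\gamma+1}}\varepsilon^{\frac{2\gamma}{2\gamma+1}}\Big(\ln\frac L\varepsilon\Big)^{\frac{\gamma+\kappa(\gamma+1)}{2\gamma+1}}.$$
*The constants and the required size of $L/\varepsilon$ may depend on $A$.*

**Corollary 2.** *Let $0<b_*\le\min_ib_i$ and $\varepsilon\le l_*$. Take $k^\circ_i=\lfloor b_i^{-1}\log_2(l_*/N_\varepsilon(b,l_*))\rfloor$. Then $\sigma^\circ\le N_\varepsilon(b,l_*)$, and for all $\beta\in\prod_i[b_*,b_i]$ and $L\ge l_*$,*
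$$R_\varepsilon(f^\Phi_\varepsilon,H(\beta,L))\le C(d,q,b_*,b)\,\varphi_\varepsilon(\beta,L).$$

**Theorem 2.** *Let $k^\circ=0$. There are $C$ and $\varepsilon_0$, depending on $d,q,\gamma,b^*$, such that $R_\varepsilon(f^\Phi_\varepsilon,\mathcal F_s)\le C\phi_\varepsilon(s)$ for all $s\ge1$ and $\varepsilon\le\varepsilon_0$.*

**Remark 1.** The gain over [15] can be polynomial. By Lemma 4(a), the class with $A=\{(\gamma,\dots,\gamma)\}$ lies in a ball $H(\beta,L')$ only if all $\beta_i\le\gamma$. Thus (1) gives at best the exponent $2\gamma/(2\gamma+d)$ on this class, while Corollary 1 gives $2\gamma/(2\gamma+1)$.

## 5 Optimality of Φ

### 5.1 Results

**Theorem 3.** *(i) For every envelope $a$ and every $\varepsilon>0$,*
$$cN(a,\varepsilon)\le\inf_{\tilde f}R_\varepsilon(\tilde f,\Sigma(a))\le CN(a,\varepsilon).$$

*(ii) If $R_\varepsilon(\tilde f,\{0\})\le C_0\varepsilon$, then $R_\varepsilon(\tilde f,\Sigma(a))\ge c(d,q,C_0)\,\varphi_\varepsilon(a)$ for every envelope $a$.*

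*(iii) Let $\Psi$ be admissible on the scale $\{\Sigma(a^{A,L}):\gamma(A)>0,\ L>0\}$, and suppose that $(A_0,L_0)\in\mathcal I_0$. Then*
$$\mathcal I_0\subset\{\gamma(A)=\gamma(A_0)\},\qquad\mathcal I_\infty\supset\{\gamma(A)>\gamma(A_0)\}.$$

**Theorem 4.** *(i) Let $\eta>0$. There are $c$ and $\varepsilon_0$, depending on $d,q,\gamma,b^*,\eta$, with the following property. If $\varepsilon\le\varepsilon_0$ and $R_\varepsilon(\tilde f,\{0\})\le\varepsilon^{\frac{2\gamma}{2\gamma+1}+\eta}$, then*
$$R_\varepsilon(\tilde f,\mathcal F_s)\ge c\,\phi_\varepsilon(s)\qquad\text{for all }s\ge1.$$

*(ii) As $\varepsilon\to0$,*
$$\inf_{\tilde f}\ \sup_{a:\ \sum_ja_j\le1}\ \frac{R_\varepsilon(\tilde f,\Sigma(a))}{N(a,\varepsilon)+\varepsilon}\asymp\Big(\ln\frac1\varepsilon\Big)^{\max(2,d)/4}.$$

### 5.2 Comments

Theorem 3(i) is an instance of the theory of Donoho and Liu [8]. We include it to identify the benchmark $N(a,\varepsilon)$.

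By Theorem 4(ii), the bound of Theorem 1(i) with $m=1$ extends to all envelopes if and only if $d\le2$. The hypothesis of Theorem 4(i) holds for any estimator that is minimax up to logarithms on one Hölder class with $\bar\beta>\gamma$.

The failure for $d\ge3$ occurs with regular classes. Take $s\asymp\ell^{d/2}$. If the $s$ exponent vectors are known, Lemma 4(c), applied with a union of $s$ sets $J_k$, gives the rate $(\varepsilon^2s)^{\gamma/(2\gamma+1)}$. If they are unknown, Theorem 4(i) shows that $\varepsilon$ must be multiplied by $\ell^{d/4}$.

The second term of $\Lambda(s)$ has the form found by Collier, Comminges, Tsybakov and Verzelen [6] for sparse vectors. Our lower bound uses a sparse mixture as they do. Here the coordinates are the roughly $\ell^{d-1}$ blocks of one level.

## 6 Proof of the upper bounds

### 6.1 Introduction

The estimator performs as well as the best rule in $\mathcal T$, so it suffices to exhibit a good rule for each class. For a log-concave envelope, the ideal set of blocks meets each level in a convex lattice set. Only logarithmically many levels matter, and on each we cover the set by boundedly many parallelepipeds. The weight of this covering is no larger, in order, than $\rho_\varepsilon^2(a)$. For general envelopes we use threshold rules.

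### 6.2 Lemmas

The following lemmas are proved in the appendices.

**Lemma 1.** *Let $a\ne0$, $\delta>0$ and $S(\tau)=\sum_j\min(a_j,\tau2^{|j|})$. There is a unique $\tau>0$ with $\tau S(\tau)=\delta^2$. Put $S=S(\tau)$ and $J=\{j:a_j>\tau2^{|j|}\}$. Then $J$ is finite, and*
$$S\le N(a,\delta)\le\tfrac54S,\qquad\sum_{j\notin J}a_j\le S,\qquad\delta\sqrt{V(J)}\le S .$$

**Lemma 2.** *Suppose $\sum_j|\theta_j|<\infty$, and put $B(T)=\sum_j\min(|\theta_j|,2T_j)$. For every $T\in\mathcal T$,*
$$R_\varepsilon(f_\varepsilon^\Phi,\{f\})\le3B(T)+5\operatorname{pen}(T)+C\sigma^\circ .$$
*For a linear rule on $J$ and for a threshold rule, respectively,*
$$\operatorname{pen}(T)\le C\varepsilon\sqrt{V(J)\big[\omega+\ln_+(2^{-|k^\circ|}V(J))\big]},\tag{3}$$
$$\operatorname{pen}(T)\le C\sigma_h\big(e^{-\lambda^2/4}\omega^{d/2}+\omega\big).\tag{4}$$

**Lemma 3.** *Let $E\subset\mathbf N^d$ be a finite nonempty set with $E=\operatorname{conv}(E)\cap\mathbf Z^d$. Then $E$ is covered by at most $C$ sets $P(v_0,\dots,v_d)$, with all $v_i\in E$, whose cardinalities sum to at most $C\#E$.*

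**Lemma 4.** *Let $f\in H(\beta,L)$ with $\beta\in[b_*,b^*]^d$. Let $n\ge0$ be real, and put $x^n=(n\bar\beta/\beta_i)_{i\le d}$ and $z=L2^{-\bar\beta n}$. With $C=C(d,b_*,b^*)$:*

*(a) $\|\Delta_jf\|_\infty\le CL\min_i2^{-\beta_ij_i}$.*

*(b) $\sum_{|j|\ge n}|\theta_j|\le Cz$ and $\sum_j\min\{|\theta_j|,\ z(2^{(|j|-n)/2}+2^{|j|-n})\}\le Cz$.*

*(c) $\sum_{j\notin J_k}|\theta_j|\le Cz$, where $k=\lfloor x^n\rfloor$ coordinatewise.*

**Lemma 5.** *Let $\gamma=\gamma(A)>0$ and $\kappa=\kappa(A)$. For $L/\delta$ large enough, with constants depending on $A$,*
$$N(a^{A,L},\delta)\asymp L^{\frac1{2\gamma+1}}\delta^{\frac{2\gamma}{2\gamma+1}}\big(\ln(L/\delta)\big)^{\frac{\kappa(\gamma+1)}{2\gamma+1}}.$$

### 6.3 Proof of Theorem 1(i)

Write $\rho=\rho_\varepsilon(a)$, $\varphi=\varphi_\varepsilon(a)$ and $a=\max_{r\le m}a^{(r)}$. If $a=0$, the linear rule on the empty set gives the result. Otherwise apply Lemma 1 with $\delta=\varepsilon\rho$. If $J=\emptyset$, the empty rule again suffices.

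Assume $J\neq\emptyset$, and let $n=\max_{j\in J}|j|$. By Lemma 1 and (2),
$$2^n\le V(J)\le(\varphi/\delta)^2\le(N(a,\varepsilon)/\varepsilon)^2\le e^{2\rho^2}.$$
In particular $n\le3\rho^2$. Put $h=\max\{0,\,n-\lceil d\log_2(n+1)\rceil\}$. Then
$$V(\{|j|<h\})\le h^d2^h\le2^n\le V(J).$$

For $r\le m$ and $h\le l\le n$, let
$$E_{r,l}=\{j:|j|=l,\ a_j^{(r)}>\tau2^l\}\subset J .$$
By log-concavity, $E_{r,l}$ is the set of lattice points of a convex set. Cover each nonempty $E_{r,l}$ by Lemma 3. The covering sets lie in the level $|j|=l$, since their defining points do.

Together with $\{|j|<h\}$, these sets define a covering rule $T$ on a set $J'\supset J$. It satisfies
$$M\le Cm\ln(n+2),\qquad V(J')\le V(J)+C\sum_{r,l}2^l\#E_{r,l}\le CmV(J).$$
Hence $\omega(T)\le C(1+n+m\ln^2(n+2))\le Cm\rho^2$, and $\ln V(J')\le Cm\rho^2$. By (3) and Lemma 1,
$$\operatorname{pen}(T)\le Cm\,\varepsilon\rho\sqrt{V(J)}\le Cm\varphi,\qquad B(T)\le\sum_{j\notin J}a_j\le\varphi .$$
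Lemma 2 concludes the proof. ∎

### 6.4 Proof of Theorem 1(ii)

Assume $a\neq0$. Put $d^*=\max(1,d/2)$, and apply Lemma 1 with $\delta=\varepsilon\rho^{d^*}$. Let $h$ be the smallest element of $\mathbf N$ with $\varepsilon2^{-h/2}\le\tau$. Take the threshold rule with this $h$ and with $\lambda=0$.

Its thresholds are $T_j=\varepsilon2^{-h/2}2^{|j|}\le\tau2^{|j|}$, so $B(T)\le2S$. By (4), $\operatorname{pen}(T)\le C\sigma_h(1+h)^{d^*}$. If $h=0$, this is at most $C\varepsilon$. If $h\ge1$, the minimality of $h$ gives
$$\sigma_h\le\sqrt2\,\varepsilon^2/\tau=\sqrt2\,S\rho^{-2d^*}.$$
By (2), $S\le\rho^{d^*}N(a,\varepsilon)$. Thus $2^{h/2}\le\sqrt2e^{\rho^2}$, so that $1+h\le C\rho^2$ and $\operatorname{pen}(T)\le CS$. Since $S\le N(a,\delta)$, Lemma 2 concludes the proof. ∎

### 6.5 Proof of the corollaries

By Lemma 5, $\rho_\varepsilon^2(a^{A,L})\asymp\ln(L/\varepsilon)$. Corollary 1 follows from Theorem 1(i) and Lemma 5 with $\delta=\varepsilon\rho_\varepsilon(a^{A,L})$.

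For Corollary 2, put $n=\frac2{2\bar\beta+1}\log_2(L/\varepsilon)$. Then $N_\varepsilon(\beta,L)=\sigma_n$ and $\bar\beta n=\log_2(L/\varepsilon)-n/2$. Let $n^\circ$ and $x^\circ$ be the values of $n$ and $x^n$ for the parameters $(b,l_*)$. We have
$$k^\circ=\lfloor x^\circ\rfloor,\qquad\sigma^\circ\le\sigma_{n^\circ},\qquad n\ge n^\circ,\qquad\rho^2=1+(n-n^\circ)\ln2,$$
where $\rho$ is as in (1). Moreover,
$$x_i^n\ge\frac{\bar\beta n}{b_i}\ge\frac{\log_2(l_*/\varepsilon)-n/2}{b_i}=x_i^\circ-\frac{n-n^\circ}{2b_i}.$$
The coordinates of $x^n-x^\circ$ sum to $n-n^\circ$. Therefore $\|x^n-x^\circ\|_1\le(1+1/\bar b)(n-n^\circ)$.

Set $n'=n-\frac2{2\bar\beta+1}\log_2\rho$. This is nonnegative, because $\rho^2\le1+2\ln(L/\varepsilon)\le(L/\varepsilon)^2$. It satisfies
$$L2^{-\bar\beta n'}=\rho\,\sigma_{n'}=\varphi_\varepsilon(\beta,L).$$
For $k=\lfloor x^{n'}\rfloor$, we obtain $\|k-k^\circ\|_1\le C\rho^2$. By (3), the centred rule on $J_k$ has penalty at most $C\rho\sigma_{n'}$. By Lemma 4(c), its bias is at most $CL2^{-\bar\beta n'}$. Finally $\sigma^\circ\le\sigma_n\le\varphi_\varepsilon(\beta,L)$, and Lemma 2 applies. ∎

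### 6.6 Proof of Theorem 2

Constants may now depend on $\gamma$ and $b^*$. Note that $\bar\beta=\gamma$ implies $\beta_i\ge\gamma$. Define $n$ by $2^{-\gamma n}=\sigma_n\sqrt{\Lambda(s)}$. This common value is $\phi=\phi_\varepsilon(s)$, and $n\asymp\ell$ uniformly in $s$.

Write $f=\sum_{r\le s}p_rf_r$, and let $\theta_j^{(r)}=\Delta_jf_r(t)$.

**A) $s\ge\min(\ell^{d/2},\ell^{d-1})$.** Here $\Lambda(s)\ge\ell^d\ln2$. Take the covering rule on $\{|j|<\lceil n\rceil\}$, with $M=0$ and weight $1+\lceil n\rceil$. Its bias is at most $C\phi$, by Lemma 4(b). This set has $V\le C\ell^{d-1}2^n$, so (3) bounds the penalty by $C\sigma_n\ell^{d/2}\le C\phi$.

**B) $s<\min(\ell^{d/2},\ell^{d-1})$.** Put
$$\mu^2=\frac{\Lambda(s)}{s^2}=\frac\ell s+\ln\Big(1+\frac{\ell^d}{s^2}\Big)\in[\ln2,\,C\ell].$$
Then $\mu\sigma_n=\phi/s$. Take the threshold rule with
$$\lambda=\Big\lceil\sqrt{2\ln(1+\ell^d/s^2)}\Big\rceil\le C\mu,\qquad h=\lceil n-2\log_2\mu\rceil .$$
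For small $\varepsilon$, we have $h\ge0$, $\omega\le C\ell$ and $\sigma_h\asymp\sigma_n/\mu$. Since $e^{-\lambda^2/4}\le s\ell^{-d/2}$, inequality (4) gives
$$\operatorname{pen}(T)\le C\frac{\sigma_n}\mu(s+\ell)\le Cs\mu\sigma_n=C\phi .$$

Also $2T_j\le Ct_j/s$, where $t_j=\phi\,(2^{(|j|-n)/2}+2^{|j|-n})$. By subadditivity and Lemma 4(b),
$$B(T)\le\sum_{r\le s}\sum_j\min\Big(p_r|\theta_j^{(r)}|,\frac{Ct_j}s\Big)\le\sum_{r\le s}\Big(p_r+\frac Cs\Big)\sum_j\min(|\theta_j^{(r)}|,t_j)\le C\phi .$$

In both cases Lemma 2 gives the result, since $\varepsilon\le\phi$. ∎

## 7 Proof of the lower bounds

### 7.1 Test functions

For $l\ge1$, let $I_l=\mathbf Z\cap[3\cdot2^{l-3},2^{l-1}]$, so that $\#I_l\ge2^{l-3}$. On $\pm I_l$, the multiplier $w_l$ equals $1$ and all the others vanish. Put
$$e^{(0)}=1,\qquad e^{(l)}(y)=\frac1{\#I_l}\sum_{\nu\in I_l}\cos2\pi\nu y,\qquad g_j(x)=\prod_ie^{(j_i)}(x_i-t_i).$$
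The functions $g_j$ are orthogonal, and
$$\Delta_kg_j=\mathbf 1_{k=j}\,g_j,\qquad g_j(t)=\|g_j\|_\infty=1,\qquad\|g_j\|_2^2\le4^d2^{-|j|}.\tag{5}$$
Moreover $\|\partial_i^rg_j\|_\infty\le(\pi2^{j_i})^r$. Interpolating between $r=m_i$ and $r=m_i+1$ gives
$$g_j\in H\big(\beta,\ 2\pi^{b^*}\max_i2^{\beta_ij_i}\big)\qquad\text{for }\beta\in(0,b^*]^d.\tag{6}$$

The next lemma is a standard constrained risk inequality, in the manner of [3, 6].

**Lemma 6.** *Let $f,f'$ be drawn independently from a distribution on a finite set $\Sigma$ of signals, all equal to $z>0$ at $t$. Suppose that $\mathbf E\exp(\langle f,f'\rangle/\varepsilon^2)\le e^D$. Then every estimator satisfies*
$$R_\varepsilon(\tilde f,\Sigma)\ge z/4\qquad\text{or}\qquad R_\varepsilon(\tilde f,\{0\})\ge(z/8)e^{-D/q}.$$

*Proof.* Let $\bar{\mathbf P}$ be the mixture law and $\Omega=\{\tilde f>z/2\}$. If $\bar{\mathbf P}(\Omega)\le1/2$, the first inequality holds. Otherwise, use the identity $\mathbf E_0(d\bar{\mathbf P}/d\mathbf P_0)^2=\mathbf E\exp(\langle f,f'\rangle/\varepsilon^2)$. The Cauchy–Schwarz inequality gives $1/4\le e^D\mathbf P_0(\Omega)$, and the second inequality follows. ∎

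### 7.2 Proof of Theorem 3

Assume $a\ne0$. For $\lambda>0$, apply Lemma 1 with $\delta=\lambda\varepsilon$. Put $z_j=\min(a_j,\tau2^{|j|})$ and $g=\sum_jz_jg_j$. By (5),
$$g\in\Sigma(a),\qquad g(t)=S\ge\tfrac45N(a,\lambda\varepsilon),\qquad\|g\|_2^2\le4^d\tau S=4^d\lambda^2\varepsilon^2 .$$
Lemma 6 shows that
$$R_\varepsilon(\tilde f,\Sigma(a))\ge\tfrac15N(a,\lambda\varepsilon)\quad\text{or}\quad R_\varepsilon(\tilde f,\{0\})\ge\tfrac1{10}N(a,\lambda\varepsilon)e^{-4^d\lambda^2/q}.\tag{7}$$

(i) For the lower bound, take $\lambda=1$ and note that $0\in\Sigma(a)$. For the upper bound, $\sum_{j\in J}Y_j$ has bias at most $\sum_{j\notin J}a_j$ and variance at most $2^d\varepsilon^2V(J)$.

(ii) Take $\lambda=\eta\rho$, with $\rho=\rho_\varepsilon(a)$ and $\eta=2^{-d-1}$. By (2), $N(a,\lambda\varepsilon)\ge\eta\varphi_\varepsilon(a)$, so the first alternative in (7) is the claim.

Since $\varphi_\varepsilon(a)\ge N(a,\varepsilon)=\varepsilon(e^{\rho^2}-e)$, the second alternative implies
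$$(e^{\rho^2}-e)e^{-\rho^2/4}\le10C_0/\eta .$$
Then $\rho$ is bounded in terms of $d$ and $C_0$. The claim follows from (i) and $\varphi_\varepsilon(a)\le\rho N(a,\varepsilon)$.

(iii) Let $\tilde f$ attain $\Psi$. Put $a=a^{A_0,L_0}$ and $\gamma_0=\gamma(A_0)$. For any fixed $\eta\in(0,1)$, use (7) with $\lambda=\eta\rho_\varepsilon(a)$. The first alternative fails for small $\varepsilon$, because $(A_0,L_0)\in\mathcal I_0$. Since $\rho_\varepsilon^2(a)=O(\ell)$ and $\eta$ is arbitrary, the second alternative gives
$$R_\varepsilon(\tilde f,\{0\})\ge\varepsilon^{\frac{2\gamma_0}{2\gamma_0+1}+o(1)}.$$

Every class contains $0$. So whenever $\gamma(A)>\gamma_0$, the ratio $\psi_\varepsilon/\varphi_\varepsilon$ at $(A,L)$ grows at least like a positive power of $1/\varepsilon$. This applies to every choice of $(A_0,L_0)\in\mathcal I_0$, so all points of $\mathcal I_0$ have the same $\gamma$.

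At each of these points, (i) and (2) show that $\psi_\varepsilon/\varphi_\varepsilon$ is at least a multiple of $\ell^{-1/2}$. The inclusion for $\mathcal I_\infty$ follows. ∎

### 7.3 Proof of Theorem 4

(i) Constants may depend on $\gamma,b^*,\eta$, and $\varepsilon$ is small. Let
$$\mathcal G_h=\{j:|j|=h,\ \min_ij_i\ge\gamma h/b^*\}.$$
Since $b^*>d\gamma$, we have $\#\mathcal G_h\ge ch^{d-1}$ for large $h$. Hence there is $c_1\in(0,1]$ such that
$$\#\mathcal G_h\ge p:=\lceil c_1\ell^{d-1}\rceil\qquad\text{whenever }h\ge\ell/(2\gamma+1).$$
The classes $\mathcal F_s$ increase with $s$, and $\Lambda(s)\le2\ell^d\le(2/c_1)\Lambda(p)$. We may therefore assume $s\le p$.

Put $D=q\eta\ell/2$ and
$$\mu^2=\max\Big\{\frac Ds,\ \ln\Big(1+\frac{Dp}{2s^2}\Big)\Big\},$$
so that $s^2\mu^2\asymp\Lambda(s)$. Let $h$ be the largest integer for which
$$z:=2^{-d}s\mu\sigma_h\le\frac{2^{-\gamma h}}{2\pi^{b^*}} .$$
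Then $z\asymp\phi_\varepsilon(s)$ and $h\sim2\ell/((2\gamma+1)\ln2)$, uniformly in $s\le p$.

For $j\in\mathcal G_h$, the vector $\beta_i=\gamma h/j_i$ satisfies $\bar\beta=\gamma$ and $\beta_i\le b^*$. By (6), $zg_j\in H(\beta,1)$.

Choose $s$ disjoint groups in $\mathcal G_h$, each of size $\lfloor p/s\rfloor\ge p/(2s)$. Form a random set $U$ by drawing one point uniformly from each group, independently. Then
$$f_U=\frac zs\sum_{j\in U}g_j\in\mathcal F_s,\qquad f_U(t)=z .$$
By (5), $\langle f_U,f_{U'}\rangle/\varepsilon^2\le\mu^2\#(U\cap U')$. Thus
$$\mathbf E\,e^{\langle f_U,f_{U'}\rangle/\varepsilon^2}\le\Big(1+\frac{e^{\mu^2}-1}{\lfloor p/s\rfloor}\Big)^s\le\min\Big\{e^{s\mu^2},\ e^{2s^2(e^{\mu^2}-1)/p}\Big\}\le e^D .$$
The second alternative of Lemma 6 would give $R_\varepsilon(\tilde f,\{0\})\ge z\varepsilon^{\eta/2}/8$. This contradicts the hypothesis for small $\varepsilon$. Hence
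$$\max_UR_\varepsilon(\tilde f,\{f_U\})\ge z/4,\tag{8}$$
which proves (i).

(ii) If $\sum_ja_j\le1$, then $\rho_\varepsilon^2(a)\le\ln(e+1/\varepsilon)$. The upper bound follows from Theorem 1(ii) with $k^\circ=0$, together with (2).

For the lower bound, let $\Gamma$ be the supremum in the statement for a given $\tilde f$. We may assume $\Gamma\le\ell^d$. Taking $a=0$ gives $R_\varepsilon(\tilde f,\{0\})\le\Gamma\varepsilon\le\varepsilon^{5/6}$. So the construction above applies with
$$\gamma=1,\qquad b^*=2d,\qquad\eta=1/6,\qquad s=\min(p,\lceil\ell^{d/2}\rceil).$$
If $d\ge2$, then $s\asymp\ell^{d/2}$ and $\Lambda(s)\asymp\ell^d$. If $d=1$, then $s=1$ and $\Lambda(s)\asymp\ell$. In both cases $\sqrt s\,\mu\asymp\ell^{\max(2,d)/4}$.

The envelope $a^U=(z/s)\mathbf 1_U$ has sum $z\le1$, and $f_U\in\Sigma(a^U)$. Taking $J=U$ gives
$$N(a^U,\varepsilon)+\varepsilon\le2\sqrt s\,\sigma_h=\frac{2^{d+1}z}{\sqrt s\,\mu}.$$
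By (8), $\Gamma\ge2^{-d-3}\sqrt s\,\mu$. ∎

## A Proof of Lemma 1

The function $\tau S(\tau)$ is continuous and increases from $0$ to $\infty$, which determines $\tau$. We have
$$S=\sum_{j\notin J}a_j+\tau V(J).$$
So $J$ is finite, $\sum_{j\notin J}a_j\le S$, and $\delta^2V(J)\le\delta^2S/\tau=S^2$. The inequality $\delta\sqrt{V(J)}\le\tau V(J)+\delta^2/(4\tau)$ gives $N(a,\delta)\le\frac54S$.

Put $z_j=\min(a_j,\tau2^{|j|})$. Then $\sum_j2^{-|j|}z_j^2\le\tau S=\delta^2$. For any finite $J'$, the Cauchy–Schwarz inequality gives
$$S=\sum_jz_j\le\sum_{j\notin J'}a_j+\delta\sqrt{V(J')}.$$
Hence $S\le N(a,\delta)$. ∎

## B Proof of Lemma 2

Put $Z_T=\sum_j\operatorname{st}(\zeta_j,T_j)$.

**Step 1. Bias.** The maps
$$y\mapsto y-\operatorname{st}(y,T_j),\qquad y\mapsto\operatorname{st}(y,T_j')-\operatorname{st}(y,T_j\vee T_j')$$
are 1-Lipschitz and bounded by $T_j$ in absolute value. Their increments between $\zeta_j$ and $\theta_j+\zeta_j$ are therefore at most $\min(|\theta_j|,2T_j)$. Summing over $j$ gives, pathwise,
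$$|\hat f_T-f(t)-Z_T|\le B(T),\qquad|\hat f_{T'}-\hat f_{T\vee T'}-Z_{T'}+Z_{T\vee T'}|\le B(T).\tag{9}$$

**Step 2. Noise.** Let $\xi$ be standard Gaussian and $0\le z\le y$. We use $\cosh(zx)-1\le\frac12z^2x^2e^{zx}$ for $x\ge0$:
$$\mathbf E\cosh\big(z(|\xi|-y)_+\big)-1=2e^{-y^2/2}\int_0^\infty(\cosh zx-1)\,e^{-xy}\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx\le\frac{z^2}2e^{-y^2/2}.$$
Thus the expectation is at most $\exp(\frac12z^2e^{-y^2/2})$. When $y=0$, this last bound holds for every $z$.

Let $T\in\mathcal T$ and $T''\ge T$. The variable $\operatorname{st}(\zeta_j,T_j'')$ is symmetric, and its modulus is stochastically dominated by $(\sigma_{|j|}|\xi|-T_j)_+$. Apply Hölder's inequality over the $2^d$ parity classes, and independence within each class. For $|y|u(T)\le1$, we obtain
$$\mathbf Ee^{yZ_{T''}}\le\prod_j\Big(\mathbf E\cosh\big(2^dy\operatorname{st}(\zeta_j,T_j'')\big)\Big)^{2^{-d}}\le e^{v(T)y^2/2}.$$
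Infinite sums are handled by Fatou's lemma.

If $v(T)=0$, then $Z_{T''}=0$. Otherwise, Chernoff's bound with $y=\min(\sqrt{2x/v(T)},1/u(T))$ gives
$$\mathbf P(|Z_{T''}|>Q_T(x))\le2e^{-x}.$$
The function $Q_T$ is subadditive, and $Q_T(y)\le\max(y,\sqrt y)Q_T(1)$. Integrating the tail yields
$$\mathbf E(|Z_{T''}|-Q_T(x))_+^q\le2e^{-x}\int_0^\infty Q_T(y)^qe^{-y}dy\le Ce^{-x}Q_T(1)^q .$$
By the definition of the penalty,
$$\mathbf E(|Z_{T''}|-\operatorname{pen}(T))_+^q\le C(\sigma^\circ)^qe^{-\omega(T)}.\tag{10}$$

**Step 3. Selection.** Fix $T\in\mathcal T$ and let
$$\Xi=\sup_{T'\in\mathcal T}\big[(|Z_{T'}|-\operatorname{pen}(T'))_++(|Z_{T\vee T'}|-\operatorname{pen}(T'))_+\big].$$
Summing (10) over $T'$ gives $\mathbf E\,\Xi^q\le C(\sigma^\circ)^q$. By (9),
$$\hat B(T)\le B(T)+\Xi,\qquad|\hat f_T-f(t)|\le B(T)+\operatorname{pen}(T)+\Xi .$$
Inserting $\hat f_{T\vee\hat T}$ and using the definition of $\hat T$, we get
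$$|\hat f_{\hat T}-\hat f_T|\le\hat B(T)+2\operatorname{pen}(\hat T)+\hat B(\hat T)+2\operatorname{pen}(T)\le2\hat B(T)+4\operatorname{pen}(T)+\varepsilon .$$
Therefore $|\hat f_{\hat T}-f(t)|\le3B(T)+5\operatorname{pen}(T)+3\Xi+\varepsilon$, which proves the first assertion.

**Step 4. Penalties.** A linear rule has $u=0$ and $v=2^d\varepsilon^2V(J)$, which gives (3).

A threshold rule has $u\le2^d\sigma_h$ and
$$v\le2^de^{-\lambda^2/2}\varepsilon^2\sum_{l\ge0}(l+1)^{d-1}2^le^{-2^{l-h-1}}\le Ce^{-\lambda^2/2}(h+1)^{d-1}\sigma_h^2 .$$
Hence $\ln_+(Q_T(1)/\sigma^\circ)\le C(1+h)$, and (4) follows. ∎

## C Proof of Lemma 3

We use Khinchin's flatness theorem [2, Chapter VII]. It states that for each $D\ge1$ there is a number $W_D$ with the following property. If a convex body $K\subset\mathbf R^D$ contains no point of $\mathbf Z^D$, then there is $z\in\mathbf Z^D\setminus\{0\}$ with
$$\max_{x\in K}\langle z,x\rangle-\min_{x\in K}\langle z,x\rangle\le W_D .$$

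We argue by induction on the affine dimension $D$ of $E$. The case $D=0$ is immediate. For $D\ge1$, identify $\operatorname{aff}(E)\cap\mathbf Z^d$ with $\mathbf Z^D$ by an affine map, and put $K=\operatorname{conv}E$.

**A) Some translate of $K/2$ contains no lattice point.** By the flatness theorem, $E$ lies in at most $2W_D+1$ parallel hyperplanes. The nonempty slices are disjoint, satisfy the hypothesis of the lemma, and have smaller dimension. Apply the induction hypothesis to each of them.

**B) Every translate of $K/2$ contains a lattice point.** We use a known averaging argument (see [7]). Averaging over $x\in[0,1)^D$ gives a translate $x+K/2$ with at least $2^{-D}\operatorname{vol}K$ lattice points. Choose a lattice point $y\in-x+K/2$. By convexity, $y+x+K/2\subset K$. Therefore
$$\#E\ge2^{-D}\operatorname{vol}K .$$

Choose $v_0,\dots,v_D\in E$ spanning a simplex of maximal volume, and put $v_i=v_0$ for $i>D$. Any $x\in E$ can be written as $v_0+\sum_{i\le D}c_i(v_i-v_0)$. Replacing $v_i$ by $x$ multiplies the volume of the simplex by $|c_i|$, so $|c_i|\le1$. Thus $E\subset P=P(v_0,\dots,v_d)$.

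The set $P$ lies in $3^D$ half-open fundamental cells of the lattice generated by the $v_i-v_0$. Each cell contains exactly $|\det(v_i-v_0)_{1\le i\le D}|\le D!\operatorname{vol}K$ points of $\mathbf Z^D$. Hence $\#P\le6^DD!\,\#E$. ∎

## D Proof of Lemma 4

(a) Let $K$ be the Schwartz function with Fourier transform $\chi(\xi)-\chi(2\xi)$. All its moments vanish. For $l\ge1$, the multiplier $w_l$ acts in the $i$th variable as
$$f\mapsto\int_{\mathbf R}K(y)f(x-2^{-l}ye_i)\,dy .$$
By Taylor's formula, the result is bounded by $L2^{-l\beta_i}\int|K(y)||y|^{\beta_i}dy$. For $l=0$, it is bounded by $L$. The operators in the other variables have norm at most $\max(1,\|K\|_1)$ on $L^\infty$. This proves (a).

For (b) and (c), put $y=j-x^n$ and $y^+=\max(0,y_1,\dots,y_d)$. Since $\sum_iy_i=|j|-n$,
$$\|y\|_\infty\le d\,y^++(n-|j|)_+ .\tag{11}$$
By (a), $|\theta_j|\le Cz2^{-\max_i\beta_iy_i}$. In particular, $|\theta_j|\le Cz2^{-b_*y^+}$ whenever $\max_iy_i\ge0$. We show that each summand is at most $Cz2^{-c\|y\|_\infty}$, which suffices.

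(b) If $|j|\ge n$, then $\max_iy_i\ge0$, and (11) gives $y^+\ge\|y\|_\infty/d$.

If $|j|<n$, the minimum in the statement is at most $2z2^{-(n-|j|)/2}$. When $y^+>0$, it is also at most $Cz2^{-b_*y^+}$. Now use (11).

(c) If $j\notin J_k$, then
$$n-|j|\le d+(d+1)\log_2(2+\|y\|_\infty)\le\tfrac12\|y\|_\infty+C .$$
By (11), $d\,y^+\ge\frac12\|y\|_\infty-C$. This gives the bound when $y^+>0$. When $y^+=0$, it shows that $\|y\|_\infty\le C$, and then $|\theta_j|\le Cz$. ∎

## E Proof of Lemma 5

Constants depend on $A$. Write $\tau=L2^{-(\gamma+1)n}$, with $n\ge1$ real. Then
$$S(\tau)=L2^{-\gamma n}\sum_j2^{-D_n(j)},\qquad D_n(x)=\max\{G_A(x)-\gamma n,\ n-|x|\},$$
where $|x|=\sum_ix_i$. On $\mathbf R_+^d$, we have $G_A(x)\ge\gamma|x|$. Hence $D_n\ge0$ there, and
$$nF=\{x\ge0:\ G_A(x)\le\gamma n,\ |x|\ge n\}.$$
This is a system of linear inequalities whose matrix does not depend on $n$.

Hoffman's theorem [12] states that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. The constant depends only on the matrix. Also, $D_n$ is Lipschitz uniformly in $n$ and vanishes on $nF$. Therefore
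$$D_n(x)\asymp\operatorname{dist}(x,nF)\qquad(x\in\mathbf R_+^d).$$

The polytope $nF$ is covered by $Cn^\kappa$ unit cubes. So at most $Cn^\kappa r^d$ lattice points lie within distance $r\ge1$ of it. Rounding down a separated subset of $nF$ gives at least $cn^\kappa$ points of $\mathbf N^d$ at bounded distance from it. Consequently
$$S(\tau)\asymp Ln^\kappa2^{-\gamma n}.$$

For large $L/\delta$, the solution of $\tau S(\tau)=\delta^2$ has $n\ge1$ and satisfies $n^\kappa2^{-(2\gamma+1)n}\asymp(\delta/L)^2$. Thus $n\asymp\ln(L/\delta)$, and Lemma 1 gives
$$N(a^{A,L},\delta)\asymp Ln^\kappa\Big(\frac{\delta^2}{L^2n^\kappa}\Big)^{\frac\gamma{2\gamma+1}} .$$
This is the stated formula. ∎
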